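# Virtual Instruments: Identifying Protein-Molecule Binding from Binder-Only Data under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual-screening models are trained on protein-molecule pairs that were chosen for testing and then found to bind. Both steps make the two modalities dependent, but only the second reflects chemistry that transfers to new targets. The existing causal theory of such data assumes that molecules and proteins are independent before selection. We remove this assumption. In our model a hidden variable influences the molecule, the protein and the outcome, and the binding score is a neural head on arbitrary measurable encoders. We establish three main results:

(i) under log-linear selection, confounding leaves a dense set of scores compatible with the data;

(ii) under logistic selection and a confounder with an unknown finite number of states, binder-only data determine the binding probability, the hit rate and the distribution of the unobserved non-binders. When the states share one score, this holds if and only if the score is not additive on any set of positive probability;

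(iii) for a class of continuous confounders that includes Gaussian mixtures, a nondegenerate score is identified up to sign.

We also identify vector-valued concepts and their mask, give an order-optimal guarantee on finite panels, and prove Hölder stability. The proofs use the Ax–Schanuel theorem to show that two models which agree on the data must also agree under a shift of their scores. This shift acts as the instrument that the data lack.

## 1 Introduction

Drug discovery relies on predicting which molecules bind a protein that has not yet been screened. The training data for this task are filtered twice. Chemists first decide which pairs to test, typically matching a chemical series to a target family, and the pairs that bind are then recorded. A scaffold can therefore co-occur with a type of pocket because it binds there, or because it was rarely tried anywhere else.

Existing theory handles selected data in three broad ways. Graphical criteria use conditional independence, and they do not recover an outcome law when the outcome itself drives selection [2]. Presence-only methods recover a parametric selection probability if the background distribution is known [3]. Li, Tian and Zhang [1] model binding as a selected collider between latent concepts. They assume independence before selection, so that all observed dependence can be credited to binding, and their positive results also replace the logistic link by a log-linear one. App. A1 discusses further related work.

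The motivation of [1] is to separate binding determinants from nuisance correlations. Their independence assumption, however, excludes nuisance correlation between the modalities. This leaves the core question open: **when an unknown confounder and an unknown binding mechanism both shape the binder distribution, can the two be told apart?** We show that they can, without negatives, background samples or environment labels.

Our contributions are threefold. (i) We give an exact criterion for recovering the binding probability under finite hidden confounding, and show that the log-linear approximation destroys this identifiability. (ii) We extend the result to confounders that act on the outcome, to continuous confounders, and to the recovery of concept tokens. (iii) We introduce a counting argument that needs no smoothness or invertibility of the encoders and yields finite-panel and stability guarantees.

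## 2 Theoretical Analysis: Confounded Binding under Heckman Selection

We set up the model in §2.1. The results in §2.2 move from non-identifiability to exact identifiability and then to quantitative guarantees.

### 2.1 Causal Model: A Selected Collider with a Hidden Common Cause

Let $x\in\mathcal X$ be a molecule and $y\in\mathcal Y$ a protein, where $\mathcal X,\mathcal Y$ are measurable spaces. In [1] they are drawn independently and bind ($B=1$) with probability $\sigma(S)=1/(1+e^{-S})$, where

$$S(x,y)=\sum_{i=1}^{K_M}\sum_{j=1}^{K_P}\mathcal M_{ij}\,\phi\big(c_i^M(x),c_j^P(y)\big),\qquad \mathcal M\ge0.\tag{1}$$

We add a hidden variable $Z$, such as a screening campaign or assay type:

$$x\leftarrow Z\rightarrow y,\qquad (x,y,Z)\rightarrow B.$$

Only the law of $(x,y)$ given $B=1$ is observed. Let $\mu,\nu$ be its marginals. Densities and "almost everywhere" (a.e.) refer to $\mu$, $\nu$ or $\mu\otimes\nu$.

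**Assumption 1 (Finite confounding).** $Z$ takes values in $[r]$ with probabilities $\pi_z>0$. Given $Z=z$, the molecule and protein are independent with densities $p_z^M,p_z^P$, and they bind with probability $\sigma(S_z(x,y))$.

All of these objects, including $r$, are unknown. With the hit rate $\rho=P(B=1)$, the observed density is

$$p^{\mathcal D}=\sum_{z=1}^rA_z\,\sigma(S_z),\qquad A_z(x,y)=\rho^{-1}\pi_z\,p_z^M(x)\,p_z^P(y).\tag{2}$$

The score is *shared* if $S_z=S$ for all $z$. The model of [1] is the case $r=1$.

**Definition 1 (Neural and algebraic kernels).** An *expression* on an open subset $\Omega$ of a Euclidean space is a function built from coordinates and real constants in finitely many steps. A step is a sum, a product, an exponential, the reciprocal of a function with no zero in $\Omega$, or the square root of a function positive on $\Omega$.

A *head* is a function whose domain is a finite union of pieces $\{\zeta\in\Omega:g(\zeta)=0\}$, with $g$ an expression on $\Omega$, and which agrees on each piece with an expression on that $\Omega$. A *neural kernel* is a function $\Phi(\xi(x),\eta(y))$, where $\Phi$ is a head and the *encoders* $\xi,\eta$ are arbitrary measurable maps into Euclidean spaces. Heads and kernels that use no exponential are *algebraic*.

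**Assumption 2 (Neural scores).** Each $S_z$ is a neural kernel.

Heads include inner products, cosine and max similarities, and networks of any size with ReLU, tanh or SiLU activations, softmax attention and layer normalization.

**Definition 2 (Nowhere additive).** A kernel $G$ is *nowhere additive* if the event $\{G(x,y)=\alpha(x)+\beta(y)\}$ has $p^{\mathcal D}$-probability zero for all measurable $\alpha,\beta$.

A *competitor* is any model of the same form that induces the same $p^{\mathcal D}$. We mark its objects with a tilde. Unless stated otherwise, it has its own number of states, heads, encoders and dimensions, and it need not satisfy the conditions placed on the true model. App. A2.1 discusses the assumptions.

### 2.2 Identifiability Results

**Theorem 1 (Non-identifiability).** *Suppose Assumptions 1–2 hold with a shared score $S$.*

*(a) Replace the link $\sigma(S)$ by $\kappa e^S$, with $\kappa>0$ unknown. Let $h$ be constant on each product $U_a\times V_b$, for finite measurable partitions $(U_a)$ of $\mathcal X$ and $(V_b)$ of $\mathcal Y$. Then some competitor has score $S+h$.*

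*(b) Under the logistic link, if $S$ is additive on a set of positive $p^{\mathcal D}$-probability, then some competitor has a shared score that differs from $S$ with positive $p^{\mathcal D}$-probability.*

**Remark 1.** The step functions in (a) are dense in measure. Under the log-linear assumption of [1], confounding thus leaves even the ranking of molecules undetermined. Part (b) gives an obstruction under the logistic link, and the next theorem shows that for a shared score it is the only one. The proof is in App. A2.4.

**Theorem 2 (Exact identifiability under finite confounding).** *Suppose Assumptions 1–2 hold, together with:*

*2.i (Interaction) The kernel $\sum_zn_zS_z$ is nowhere additive for all nonnegative integers $n_z$, not all zero.*

*Then every competitor satisfies, as measures on $\mathbb R$,*

$$\sum_zA_z(x,y)\,\delta_{S_z(x,y)}=\sum_w\tilde A_w(x,y)\,\delta_{\tilde S_w(x,y)}\quad\text{for a.e. }(x,y).\tag{3}$$

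*Hence the joint law of $(x,y,S_Z(x,y),B)$ before selection is identifiable, including the hit rate, the binding probability and the law of the non-binders. Suppose further:*

*2.ii (Overlap and distinct states) All $p_z^M,p_z^P$ are positive a.e. For $z\ne z'$, we have $S_z\neq S_{z'}$ a.e., and the laws of $p_z^M/p_{z'}^M$ and $p_z^P/p_{z'}^P$ have no atoms.*

*Then every competitor with at most $r$ states has the same $(\pi_z,p_z^M,p_z^P,S_z)$ up to relabeling. In particular, it has the same interventional probability $P(B=1\mid\mathrm{do}(x,y))=\sum_z\pi_z\sigma(S_z(x,y))$.*

**Remark 2.** By Theorems 1(b) and 2, **a shared score is identifiable if and only if it is nowhere additive.** Its scale, its intercept and its single-modality terms are all recovered. In model (1) with an inner-product $\phi$ and concepts that have densities, Condition 2.i holds for every nonzero mask. It also holds if each state has its own nonzero mask, because masks are nonnegative. The proof is in App. A2.5.

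**Theorem 3 (Identifiability under continuous confounding).** *Let the binding probability be $\sigma(S)$ for a neural kernel $S$. Replace Assumption 1 by the requirement that the density before selection be*

$$p_0=\sum_{k=1}^rA_k\,e^{T_k},\tag{4}$$

*with algebraic kernels $A_k\ge0$ and neural kernels $T_k$. Suppose:*

*3.i (No resonance) The kernel $qS+T_k-T_l$ is nowhere additive for all $k,l$ and all rational $q\ne0$.*

*Then every competitor of this form has $|\tilde S|=|S|$, $p^{\mathcal D}$-almost surely. If both models have binding probabilities at most $1/2$, then $\tilde S=S$ almost surely, and the models have the same $p_0$ and $\rho$.*

**Remark 3.** Class (4) contains finite mixtures of neural energy-based models, and it covers Gaussian-mixture confounders that act linearly on the concepts. The sign ambiguity is real, since $p_0\,\sigma(S)=p_0e^S\,\sigma(-S)$. The proof is in App. A2.6.

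**Theorem 4 (Token-wise identifiability).** *Suppose Assumption 1 holds, $p^{\mathcal D}>0$ a.e., and the shared score is (1) with tokens $c_i^M,c_j^P\in\mathbb R^d$ and $\phi=\tanh\langle\cdot,\cdot\rangle$. Suppose:*

*4.i (Coverage) The token arrays have Lebesgue densities on $\mathbb R^{K_Md}$ and $\mathbb R^{K_Pd}$.*

*4.ii (Generic weights) $\mathcal M$ has no zero row or column, and its nonzero entries are distinct.*

*Consider a competitor of this form with the same $K_M,K_P,d$, arbitrary measurable tokens, and $\|\tilde{\mathcal M}\|_0\le\|\mathcal M\|_0$. After its tokens are permuted, $\tilde{\mathcal M}=\mathcal M$, and there are invertible matrices $R_i,R'_j$ with $\tilde c_i^M=R_ic_i^M$ and $\tilde c_j^P=R'_jc_j^P$ a.e.*

**Remark 4.** Li, Tian and Zhang propose this compatibility function for future work. Their component-wise theorem treats scalar concepts and assumes an antichain mask, affine ambiguity, log-linear selection and no confounding. Theorem 4 needs none of these restrictions. The proof is in App. A2.7.

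For the last result, write

$$\Delta S=S(x,y)-S(x,y')-S(x',y)+S(x',y'),$$

with $x,x'\sim\mu$ and $y,y'\sim\nu$ independent. A shared-score density has the form

$$\langle\mathbf f(x),\mathbf g(y)\rangle\,\sigma\big(\Phi(\xi(x),\eta(y))\big),\qquad \mathbf f,\mathbf g\in\mathbb R_{\ge0}^r,\quad \xi,\eta\in\mathbb R^d.\tag{5}$$

**Theorem 5 (Finite panels and stability).**

*(a) Let $p^{\mathcal D}$ have the form (5) with a nowhere additive score. Fix dimensions $\tilde r,\tilde d$ and a head $\tilde\Phi$. Draw $N$ molecules from $\mu$ and $N$ proteins from $\nu$ independently. Almost surely, every assignment of competitor features that reproduces $p^{\mathcal D}$ on these $N^2$ pairs gives the true score on all but at most*

$$4N(r+d+\tilde r+\tilde d)$$

*of the pairs with $p^{\mathcal D}>0$.*

*(b) Let $\mu,\nu$ be any probability measures, and let $\Phi$ be an expression on a neighborhood of $[-R,R]^{2d}$. Let $p,\tilde p$ both have the form (5) with head $\Phi$, with all features bounded by $R$ and both inner products at least $1/R$. Suppose the score $S$ of $p$ satisfies $P(|\Delta S|\le\varepsilon)\le R\varepsilon^\tau$ for some $\tau>0$ and all $\varepsilon>0$. Then*

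$$\|S-\tilde S\|_{L^1}\le C\,\|p-\tilde p\|_{L^1}^{\theta},$$

*where $C,\theta>0$ depend only on $\Phi,r,d,R,\tau$.*

**Remark 5.** The bound in (a) does not depend on the size of either head, and it is optimal up to a constant factor. Part (b) transfers any polynomial rate for estimating the density in this class to the score. Trainable weights in a head can be counted among the features. The proof is in App. A2.8.

**From theory to implementation.** The results suggest training the contrastive critic

$$\log\langle\mathbf f(x),\mathbf g(y)\rangle+\log\sigma(S(x,y))$$

and screening with $S$ alone. An optimal critic equals $\log p^{\mathcal D}$ up to single-modality terms, which $\mathbf f$ and $\mathbf g$ absorb. The proof of (3) does not require normalized weights. So if the true score is shared and nowhere additive, any critic of this form that attains the optimum recovers it.

## 3 Conclusion

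Independence before selection is not needed to learn binding from binders. Under a logistic link and finite hidden confounding, a shared neural score is determined exactly when the molecule and the protein interact almost everywhere. The same argument covers confounded outcomes, continuous confounders and vector-valued concepts. The identifying information lies in the saturation of the link, which the log-linear approximation discards.

# Appendix

## A1 Extended Related Work

**Selection bias.** Corrections in the tradition of Heckman [4] rely on distributional assumptions or on an instrument that shifts selection. Driving the instrument to an extreme where selection disappears is known as identification at infinity [5], and Lemma 5 borrows that idea. Evans and Didelez [6] undo selection in discrete models by using marginal independence. Dai et al. [7] treat latent variables and selection together in linear Gaussian models. Qiu et al. [8] characterize the identifiability of treatment effects under selection when there is no hidden confounding.

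**Positive-only data.** Functional form can identify selection probabilities when the covariates are given and a background or unlabeled sample is available [3, 9]. Recommender systems similarly factor clicks into exposure and preference [10]. In our setting both the background and the features are unknown.

**Mixtures.** Nonparametric mixtures of product distributions are in general not identifiable from two views, and the usual remedy is a third view [12, 13]. The second part of Theorem 2 recovers such a mixture from two views under selection.

**Transcendence and networks.** Lemma 4 is essentially due to Sussmann [14]. Konda [15] identifies transformer weights by treating exponentials as independent coordinates, and Marcotte and Bruna [16] apply Ax's theorem [17] to attention networks. In those works the network's inputs are given. Here each model chooses its own measurable encoders. The function $\delta$ below is a variant of the predimension used by Zilber [18], and our lists of linear relations follow the spirit of his uniformity results. Our addition is to apply these tools to a panel, where exponentials outnumber features.

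## A2 Theoretical Framework: Selection, Confounding and Identifiability

### A2.1 Discussion of Assumptions

**Checking non-additivity.** For $f\ge0$ and independent $x_a\sim\mu$, $y_b\sim\nu$, two applications of Jensen's inequality give

$$\mathbb E\prod_{a,b\le N}f(x_a,y_b)\ \ge\ \Big(\mathbb E_x\big(\mathbb E_yf\big)^N\Big)^N\ \ge\ (\mathbb Ef)^{N^2}.\tag{6}$$

Take $N=2$ and let $f$ be the indicator of a set on which $G$ is additive. This shows that $G$ is nowhere additive whenever $\Delta G\ne0$ almost surely. In particular, suppose $G$ is an everywhere analytic function of concepts that have densities. Then $G$ is nowhere additive unless it is globally additive, because a nonzero analytic function has a null zero set.

**Logarithms.** Encoders may use logarithms, but heads cannot be allowed to. Otherwise $\tilde S=\operatorname{logit}(\sigma(S)/2)$ would halve the hit rate without changing $p^{\mathcal D}$.

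### A2.2 Toy Case: One Concept per Modality

Suppose $A\sigma(S)=\tilde A\sigma(\tilde S)$ with $A>0$. If an instrument $s$ shifted the scores and left the weights fixed, we would have

$$A\,\sigma(S+s)=\tilde A\,\sigma(\tilde S+\tilde\lambda s)\quad\text{for all }s.$$

Letting $s\to-\infty$ gives $\tilde\lambda>0$. Letting $s\to+\infty$ then gives $A=\tilde A$, and hence $S=\tilde S$.

We show that this identity holds although no instrument exists. Consider an $N\times N$ panel, which has $O(N)$ features. For $S=u(x)+v(y)$, the $N^2$ exponentials $e^{u_a+v_b}$ are generated by $2N$ functions. For $S=u(x)v(y)$, the $N^2$ functions $u_av_b$ are linearly independent over $\mathbb Q$. Ax's theorem then forces all but $O(N)$ of their exponentials to behave as free variables, and a free variable can be shifted.

### A2.3 A Virtual Instrument Lemma

We use the following published results. "Analytic" means real-analytic.

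**Fact A** (Ax [17, Theorem 3]). *If $f_1,\dots,f_n$ are analytic on a ball and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb R$.*

**Fact B** (Łojasiewicz; see [19, §2 and Theorem 6.4]). *A compact semianalytic set is a finite union of connected analytic submanifolds. If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does, then $|g|^L\le C|f|$ for some $C$ and $L\ge1$.*

**Lemma 1 (Zero sets).** *Let $f\not\equiv0$ be analytic on a connected analytic submanifold of a Euclidean space. Its zero set is a countable union of connected analytic submanifolds of smaller dimension.*

*Proof.* Work in countably many charts. At each zero, some derivative $\partial^\alpha f$, possibly $f$ itself, vanishes and has nonzero gradient. So countably many connected analytic hypersurfaces cover the zero set. On each of them, either $f$ vanishes identically or induction on the dimension applies. ∎

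Fix algebraic heads $H_j$ and heads $G=(G_1,\dots,G_n)$ on a common domain in $\mathbb R^m\times\mathbb R^m$. Fix also vectors $\mathbf k_j\in\mathbb Z^n$ and a set $\mathcal N\subset\mathbb Q^n$. For $\lambda\in\mathbb R^n$, define the finite sum

$$\Psi(\zeta,\lambda)=\sum_jH_j(\zeta)\exp\langle\mathbf k_j,G(\zeta)+\lambda\rangle.\tag{7}$$

A solution $\zeta$ of $\Psi(\zeta,0)=0$ is *shiftable* if there is a subspace $\mathcal L\subset\mathbb Q^n$ such that

$$\mathcal L\cap\mathcal N=\emptyset\qquad\text{and}\qquad\Psi(\zeta,\lambda)=0\ \text{ for all }\lambda\in\mathbb R^n\text{ orthogonal to }\mathcal L.$$

Other solutions are *rigid*. The vectors $\lambda\perp\mathcal L$ correspond exactly to the $\mathbb Q$-linear maps $\mathbb Q^n/\mathcal L\to\mathbb R$.

A *panel* is a point $\omega=(\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_N)\in\mathbb R^t$, where $t=2mN$. Its *cell* $c=(a,b)$ is $\omega_c=(\xi_a,\eta_b)$. A *coincidence* is an equation

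$$\sum_{c\in I}\ell_c\,\langle q_c,G(\omega_c)\rangle=\gamma,\tag{8}$$

where $I$ is a nonempty set of cells, $\ell_c\in\mathbb Z\setminus\{0\}$, $q_c\in\mathcal N$ and $\gamma\in\mathbb R$.

**Lemma 2 (Counting).** *For each $N$ there is a countable list of coincidences with the following property. If $D$ is a set of more than $nt$ rigid cells of a panel, then the panel satisfies a listed coincidence with $I\subset D$.*

*A finite list suffices if all heads are expressions on one open set $\Omega$, and we consider only a compact set of panels whose cells all lie in $\Omega$.*

*Proof.*

**Step 1: Reduction to a manifold.** Choose a set $D$ of more than $nt$ cells, and choose one piece of each head for each $c\in D$. There are finitely many such choices. Replace the heads by the expressions of the chosen pieces.

On the open set where these expressions are defined, consider the common zeros of $\Psi(\omega_c,0)$ for $c\in D$. By Lemma 1 applied to the sum of squares, they form a countable union of connected analytic manifolds $\Sigma$. In the compact case, cover the panels by finitely many closed boxes inside the open set. Fact B then shows that finitely many $\Sigma$ suffice. Every panel as in the statement lies in some $\Sigma$ whose expressions agree with the heads at that panel.

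If some coincidence with $I\subset D$ holds identically on $\Sigma$, put one such coincidence on the list. Suppose none does. It suffices to find a cell $c\in D$ that is shiftable at every point of $\Sigma$. Write $G_c$ for the function $\omega\mapsto G(\omega_c)$ on $\Sigma$.

**Step 2: A bounded deficiency.** Let $F$ be the fraction field of the analytic functions on a coordinate ball of $\Sigma$. Since $\Sigma$ is connected, its analytic functions embed in $F$. Let $F_0\subset F$ consist of the elements algebraic over the field generated by $\mathbb R$ and the $t$ coordinates. Then $\operatorname{trdeg}_{\mathbb R}F_0\le t$, and $F_0$ contains every $H_j(\omega_c)$.

Let $W$ be the $\mathbb Q$-span of $\mathbb R$, the components of all $G_c$ with $c\in D$, and the arguments of all exponentials inside their expressions. For a $\mathbb Q$-subspace $V$ with $\mathbb R\subset V\subset W$, put

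$$\dim V=\dim_{\mathbb Q}(V/\mathbb R),\qquad F_V=F_0(e^v:v\in V),\qquad \delta(V)=\dim V-\operatorname{trdeg}_{F_0}F_V.$$

Adding one dimension to $V$ raises the transcendence degree by at most one. So $\delta$ is nondecreasing, and $\delta(\mathbb R)=0$.

By induction along the expressions, every element of $W$ is algebraic over $F_W$. Fact A, applied to a basis of $W/\mathbb R$, therefore gives

$$\dim W\le\operatorname{trdeg}_{\mathbb R}F_W\le t+\operatorname{trdeg}_{F_0}F_W.$$

Hence $\delta(V)\le t$ for every $V$.

**Step 3: A cell that adds no deficiency.** Say that $V$ *blocks* $c\in D$ if $\langle q,G_c\rangle\in V$ for some $q\in\mathcal N$. Choose one such function for each blocked cell. These functions are independent over $\mathbb Q$ modulo constants, because no coincidence holds on $\Sigma$. So $V$ blocks at most $\dim V$ cells.

Start with $V_0=\mathbb R$. For $j=0,\dots,t$, choose a cell not blocked by $V_j$, and let $V_{j+1}$ be spanned by $V_j$ and the components of $G$ at that cell. Such a cell exists because $\dim V_j\le nj\le nt<|D|$. The integer $\delta$ cannot increase at all $t+1$ steps. We therefore obtain a space $V$ and a cell $c$ not blocked by $V$, such that $V'=V+\operatorname{span}_{\mathbb Q}G_c$ satisfies $\delta(V')=\delta(V)$.

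**Step 4: The relation splits.** Let $g_1,\dots,g_h\in V'$ represent a basis of $V'/V$. Since $\delta(V')=\delta(V)$, the $e^{g_i}$ are algebraically independent over $F_V$. So are the $e^{g_i/M}$, for any positive integer $M$.

Take finitely many elements of $V'$ that are distinct modulo $V$. For a suitable $M$, their exponentials are distinct Laurent monomials in the $e^{g_i/M}$, up to nonzero factors in $F_V$. They are therefore linearly independent over $F_V$.

Put $\mathcal L=\{q\in\mathbb Q^n:\langle q,G_c\rangle\in V\}$. It misses $\mathcal N$ because $c$ is not blocked. Group the terms of $\Psi(\omega_c,0)=0$ by the class of $\mathbf k_j$ modulo $\mathcal L$. By linear independence, each group sums to zero in $F$, and hence on all of $\Sigma$. A shift $\lambda\perp\mathcal L$ multiplies each group by a constant. Thus $\Psi(\omega_c,\lambda)=0$ on $\Sigma$, and $c$ is shiftable. ∎

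**Lemma 3 (Virtual instrument).** *Suppose some coordinates of $\zeta$ are given by fixed encoders of $x$ and $y$. Suppose that for each $q\in\mathcal N$, the function $\langle q,G\rangle$ depends only on these coordinates and is a nowhere additive kernel.*

*(a) For almost every sample of $N$ molecules and $N$ proteins, and every choice of the remaining coordinates, at most $2mnN$ cells with $p^{\mathcal D}>0$ are rigid.*

*(b) If all coordinates are given by encoders, the rigid pairs have $p^{\mathcal D}$-probability zero.*

*Proof.* Take a listed coincidence and a cell $c=(a,b)\in I$. Condition on all sample points except $x_a$ and $y_b$. No other cell involves both of them, so (8) becomes

$$\langle q_c,G\rangle(x_a,y_b)=\alpha(x_a)+\beta(y_b).$$

The probability that this holds while $p^{\mathcal D}(x_a,y_b)>0$ is zero. The list is countable, so Lemma 2 gives (a).

For (b), the rigid set is measurable, since there are countably many $\mathcal L$ and it suffices to test rational $\lambda$. Let $\epsilon$ be the $\mu\otimes\nu$-measure of its intersection with $\{p^{\mathcal D}>0\}$. Taking expectations in (a) gives $\epsilon N^2\le2mnN$ for every $N$. Hence $\epsilon=0$. ∎

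### A2.4 Theorem 1: Non-Identifiability

**Proof sketch.** A finite confounder can absorb any bounded factor that is a finite sum of nonnegative products. We exhibit changes of score that cost only such a factor.

**Full proof.** (a) Multiply the density before selection by $e^{-h}$ and normalize. The result is again a finite mixture of products. Use the score $S+h$ and the constant $\tilde\kappa=\kappa e^{-\max h}$. Binding probabilities stay at most one, and $p^{\mathcal D}$ is unchanged.

(b) **Step 1: An additive rectangle.** Suppose $S=\alpha+\beta$ with positive probability, and append $\alpha,\beta$ to the encoders $\xi,\eta$. By countable additivity, we may restrict to $\{p_z^M>0\}\times\{p_z^P>0\}$ for one $z$, to one piece $\{g=0\}$ of the head with expression $\Phi$, and to one open box $\Omega_1\times\Omega_2$ on which $g$ and $\Phi$ are defined. Within these restrictions, the set $E$ of pairs at which the analytic function

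$$\Gamma=g^2+(\Phi-\alpha-\beta)^2$$

vanishes has positive measure.

Let $X_0$ be the set of $x$ whose section of $E$ has positive measure. Choose a connected analytic submanifold $\Sigma\subset\Omega_1$ of least dimension such that $U=X_0\cap\xi^{-1}(\Sigma)$ has positive measure. By Fubini's theorem, the set $V$ of $y$ whose section of $E$ meets $U$ in positive measure has positive measure. For $y\in V$, Lemma 1 and minimality force $\Gamma(\cdot,\eta(y))$ to vanish on $\Sigma$. Thus $S=\alpha+\beta$ and $p^{\mathcal D}>0$ on $U\times V$.

**Step 2: Changing the score.** Put $u=e^{-\alpha}$ and $v=e^{-\beta}$. On $U\times V$,

$$\sigma(S)=(1-uv+u^2v^2)\,\sigma(3S).$$

Since $1-s+s^2\ge3/4$, we can shrink $U$ and $V$, keeping positive measure, so that $0\le u_1\le u\le u_2$ and $0\le v_1\le v\le v_2$ with $c_0=1-u_2v_2+u_1^2v_1^2>0$. Then

$$1-uv+u^2v^2=c_0+(u_2-u)v+u_2(v_2-v)+(u^2-u_1^2)v^2+u_1^2(v^2-v_1^2)$$

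is a bounded sum of nonnegative products. Multiply the density before selection by this factor on $U\times V$ and normalize. The complement of $U\times V$ is a disjoint union of two rectangles, so the result is a finite mixture of products. With the neural score $\tilde S=S+2S\,\mathbf 1_U\mathbf 1_V$, it induces $p^{\mathcal D}$.

This changes the score unless $S=0$ a.e. on $U\times V$. In that case, use $\tilde S=S+\mathbf 1_U\mathbf 1_V$ and the constant factor $\sigma(0)/\sigma(1)$. ∎

### A2.5 Theorem 2: Exact Identifiability Under Finite Confounding

**Proof sketch.** Condition 2.i yields a shift that increases all true scores at once. Along this shift, the two models are sums of sigmoids in one variable, and their terms must match.

**Lemma 4 (Sigmoids).** *The constant $1$ and the functions $s\mapsto\sigma(g+\lambda s)$, for distinct real pairs $(g,\lambda)$ with $\lambda>0$, are linearly independent.*

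*Proof.* The complex poles of $\sigma(g+\lambda s)$ are $(-g+i\pi k)/\lambda$ for odd $k$. In a vanishing combination, take a sigmoid with nonzero coefficient and largest $\lambda$. Its pole $(-g+i\pi)/\lambda$ belongs to no other term, which is a contradiction. ∎

Take $G=(S_1,\dots,S_r,\tilde S_1,\dots,\tilde S_{\tilde r})$. Let $\Psi$ be

$$\sum_zA_z\,\sigma(S_z+\lambda_z)-\sum_w\tilde A_w\,\sigma(\tilde S_w+\tilde\lambda_w),$$

multiplied by the positive denominators of all its sigmoids. It has the form (7) once the state densities are appended to the encoders. Let

$$\mathcal N=\{(q,0):q\in\mathbb Q_{\ge0}^r,\ q\ne0\}.$$

**Lemma 5 (Matching).** *At a shiftable solution with nonnegative weights, $\sum_zA_z\delta_{S_z}=\sum_w\tilde A_w\delta_{\tilde S_w}$.*

*Proof.* The space $\mathcal L_0=\{q:(q,0)\in\mathcal L\}$ contains no nonzero nonnegative vector. Neither does its real span, since a nonempty intersection with the simplex would have a rational vertex. Separating this span from the simplex gives a strictly positive vector $(\lambda_z)$ orthogonal to $\mathcal L_0$.

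This functional on $\mathbb Q^r\times0$ and the zero functional on $\mathcal L$ agree where both are defined. They therefore extend to a vector $(\lambda,\tilde\lambda)\perp\mathcal L$. For all real $s$ we obtain

$$\sum_zA_z\,\sigma(S_z+\lambda_zs)=\sum_w\tilde A_w\,\sigma(\tilde S_w+\tilde\lambda_ws).$$

As $s\to-\infty$, the left side tends to zero. The terms on the right are nonnegative, so $\tilde\lambda_w>0$ whenever $\tilde A_w>0$. By Lemma 4, each pair of intercept and slope carries the same total weight on both sides. Summing over slopes proves the claim. ∎

**Full proof of Theorem 2.**

**Step 1: The law before selection.** Almost every pair solves $\Psi=0$. By Condition 2.i and Lemma 3(b), almost every pair with $p^{\mathcal D}>0$ is shiftable, so Lemma 5 gives (3) there. Where $p^{\mathcal D}=0$, all weights vanish.

Integrating the total mass in (3) gives $1/\rho=1/\tilde\rho$. Multiplying (3) by $\rho$ gives the joint law of $(x,y,S_Z)$. Given these variables, $B$ is Bernoulli with parameter $\sigma(S_Z)$.

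**Step 2: The states.** Under Condition 2.ii, the left side of (3) has $r$ atoms a.e. A competitor with at most $r$ states therefore has exactly $r$. At almost every pair there is a unique bijection $w\mapsto\chi_w(x,y)$ with $\tilde S_w=S_{\chi_w}$, and it satisfies $\tilde A_w=A_{\chi_w}$.

Fix $w$ and a typical pair $y,y'$. If $\chi_w(x,y)=z$ and $\chi_w(x,y')=z'$, then

$$\frac{A_z(x,y)}{A_{z'}(x,y')}=\frac{\tilde p_w^P(y)}{\tilde p_w^P(y')}.$$

So $p_z^M/p_{z'}^M$ is constant on the set of such $x$, and that set is null if $z\ne z'$. Thus $\chi_w$ does not depend on $y$, up to null sets. By symmetry it does not depend on $x$ either.

After relabeling, $\tilde S_z=S_z$ and $\tilde A_z=A_z$ a.e. Integrating $\rho A_z$ over one or both variables recovers $\pi_z$, $p_z^M$ and $p_z^P$. ∎

### A2.6 Theorem 3: Identifiability Under Continuous Confounding

**Intuitive example.** Let $Z$ have a Gaussian-mixture law. Let each concept vector be linear in $Z$ plus independent nondegenerate Gaussian noise, and generate $x,y$ from the concepts as in [1]. Then (4) holds with product weights $A_k$ and $T_k=\mathbf c^{M\top}Q_k\mathbf c^P$. For $S=\mathbf c^{M\top}\mathcal M\mathbf c^P$, Condition 3.i says that $Q_k-Q_l\ne q\mathcal M$ for rational $q\ne0$. With a single Gaussian, it says only that $\mathcal M\ne0$.

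**Full proof.** Absorb the hit rates into the weights. Equality of the observed densities reads

$$\Big(\sum_kA_ke^{T_k}\Big)(1+e^{-\tilde S})=\Big(\sum_l\tilde A_le^{\tilde T_l}\Big)(1+e^{-S}).$$

This is a relation of the form (7) with $G=(S,\tilde S,(T_k),(\tilde T_l))$. Let $\mathcal N$ consist of the coefficient vectors of the kernels in Condition 3.i. By Lemma 3(b), it suffices to consider a shiftable pair with $p^{\mathcal D}>0$.

**Step 1: Choosing the shift.** The coefficient vector of $S$ lies in $\mathcal N$, so it is not in $\mathcal L$. Since $\mathbb R$ has infinite dimension over $\mathbb Q$, there is an injective $\mathbb Q$-linear map $\mathbb Q^n/\mathcal L\to\mathbb R$ that sends this vector to $1$. Write the map as $(1,\tilde\lambda,(\tau_k),(\tilde\tau_l))$. Because $\mathcal L\cap\mathcal N=\emptyset$, no difference $\tau_k-\tau_l$ is a nonzero rational. For all real $s$,

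$$\Big(\sum_kA_ke^{T_k+\tau_ks}\Big)(1+e^{-\tilde S-\tilde\lambda s})=\Big(\sum_l\tilde A_le^{\tilde T_l+\tilde\tau_ls}\Big)(1+e^{-S-s}).\tag{9}$$

**Step 2: Comparing exponents.** Let $\mathcal T=\{\tau_k:A_k>0\}$, which is nonempty, and define $\tilde{\mathcal T}$ likewise. No terms cancel within either side of (9). Hence

$$\mathcal T\cup(\mathcal T-\tilde\lambda)=\tilde{\mathcal T}\cup(\tilde{\mathcal T}-1).\tag{10}$$

Each coset of $\mathbb Q$ contains at most one point of $\mathcal T$. A coset with $j\ge1$ points of $\tilde{\mathcal T}$ contains at least $j+1$ points of the right side.

Suppose $\tilde\lambda$ is irrational. Since $\mathcal T$ is finite, there is $\tau\in\mathcal T$ such that $\tau+\tilde\lambda+\mathbb Q$ misses $\mathcal T$. Then $\tau+\mathbb Q$ contains exactly one point of the set (10), which is impossible. So $\tilde\lambda$ is rational.

Fix any $\tau\in\mathcal T$. Its coset meets the left side of (10) in $\{\tau,\tau-\tilde\lambda\}$. These two points must be distinct, and the coset contains exactly one point of $\tilde{\mathcal T}$. The two corresponding coefficients in (9) are $P,Pe^{-\tilde S}$ on the left and $\tilde P,\tilde Pe^{-S}$ on the right, for some $P,\tilde P>0$. They agree in some order, so $\tilde S=\pm S$.

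If both scores are nonpositive, they are equal. Then $p_0/\rho=p^{\mathcal D}/\sigma(S)$ determines $p_0$ and $\rho$. ∎

### A2.7 Theorem 4: Token-Wise Identifiability

**Proof sketch.** Theorem 2 removes the confounder. A second use of Lemma 3 then shifts each edge of the mask at its own speed, which separates the edges.

**Full proof.** For $e=(i,j)\in\operatorname{supp}\mathcal M$, put $g_e=\langle c_i^M,c_j^P\rangle$. Define $\tilde g_f$ likewise for $f\in\operatorname{supp}\tilde{\mathcal M}$. The score $S$ and every nontrivial linear combination of the $g_e$ are nonzero analytic functions that vanish when either token array is zero. They are therefore not globally additive. By Condition 4.i and App. A2.1, they are nowhere additive. Theorem 2 gives $\tilde S=S$ a.e.

**Step 1: Edges.** After clearing denominators, $S=\tilde S$ is a relation of the form (7) with $G=((g_e),(\tilde g_f))$. Let $\mathcal N$ consist of all nonzero rational vectors supported on the coordinates $g_e$. By Lemma 3(b), almost every pair is shiftable. Since $\mathcal L$ meets the span of those coordinates only in zero, their shifts can be prescribed freely. Choose distinct $\lambda_e>0$. Then, for suitable $\tilde\lambda_f$ and all $s$,

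$$\sum_e\mathcal M_e\tanh(g_e+\lambda_es)=\sum_f\tilde{\mathcal M}_f\tanh(\tilde g_f+\tilde\lambda_fs).$$

The function $\tanh u=2\sigma(2u)-1$ is odd. Lemma 4 therefore gives, for every $e$,

$$\mathcal M_e=\sum_{f:\,(\tilde g_f,\tilde\lambda_f)=(g_e,\lambda_e)}\tilde{\mathcal M}_f\ -\sum_{f:\,(\tilde g_f,\tilde\lambda_f)=-(g_e,\lambda_e)}\tilde{\mathcal M}_f.$$

The first sum is nonempty because the weights are positive, and the index sets of all these sums are disjoint. The competitor has no more edges than the true model. So each first sum has one term and each second sum is empty.

We obtain a bijection of edges with $\tilde{\mathcal M}_f=\mathcal M_e$ and $\tilde g_f=g_e$. The weights are distinct, so this bijection is the same at almost every pair.

**Step 2: Tokens.** Let $f=(k,l)$ be matched with $e=(i,j)$. Choose $d$ proteins whose tokens $c_j^P$ form a basis and for which $\tilde g_f=g_e$ holds for almost every $x$. Stacking these equations gives $Cc_i^M=\tilde C\tilde c_k^M$ a.e., for $d\times d$ matrices with $C$ invertible. Since $c_i^M$ has a density, $\tilde C$ is invertible too. Thus $\tilde c_k^M$ is an invertible linear image of $c_i^M$.

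The whole array has a density, so $\tilde c_k^M$ cannot be such an image of two different true tokens. Hence $k\mapsto i$ is a well-defined map on the competitor's nonzero rows. It is onto $[K_M]$ because $\mathcal M$ has no zero row, and so it is a permutation. The same argument applies to the protein side. The two permutations carry the competitor's edges and weights to the true ones. ∎

### A2.8 Theorem 5: Finite Panels and Stability

Use the relation of App. A2.5 with one sigmoid on each side and weights $A=\langle\mathbf f,\mathbf g\rangle$, $\tilde A=\langle\tilde{\mathbf f},\tilde{\mathbf g}\rangle$. Then $n=2$ and $m=r+d+\tilde r+\tilde d$. By Lemma 5, a solution with $A>0$ and $\tilde S\ne S$ is rigid.

**Proof of (a).** Lemma 3(a) bounds the number of such cells by $2mnN=4N(r+d+\tilde r+\tilde d)$. ∎

**Sharpness.** Let both heads be inner products, let $p^{\mathcal D}>0$, and take $\tilde r=r+j$ and $\tilde d=d+j$ with $j\le N$. Select $j$ rows. On each of them, set the old features to zero and assign a private new state and a private new score coordinate. On the other rows, set the new features to zero.

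The new protein features can now produce arbitrary scores on the selected rows, together with weights that restore $p^{\mathcal D}$. This gives $jN$ errors. For $j=r+d$, the bound in (a) is $16jN$.

**Proof of (b).** Take $N=8(r+d)+1$, so that $N^2>nt$. The panels allowed by the hypotheses form a compact semialgebraic set. Lemma 2 gives finitely many coincidences $E_1=0,\dots,E_J=0$. Each $E_j$ is a nonconstant affine function of the entries $S_c$. On this set of panels, define

$$f=\sum_c|p_c-\tilde p_c|,\qquad g=\prod_{j=1}^JE_j\cdot\prod_c(S_c-\tilde S_c).$$

If $f=0$ and the scores differ at every cell, then all $N^2$ cells are rigid, so some $E_j$ vanishes. Thus $f=0$ implies $g=0$, and Fact B gives $|g|^L\le Cf$. Here $J,L,C$ do not depend on the encoders or on $\mu,\nu$.

Now draw the panel at random. Choose a cell $(a,b)$ with coefficient $q\ne0$ in $E_j$, and condition on all sample points except $x_a,y_b$. The event $|E_j|\le\varepsilon$ then says that $S$ is within $\varepsilon/|q|$ of a fixed additive function at $(x_a,y_b)$. If this holds at all four corners of a rectangle, then $|\Delta S|\le4\varepsilon/|q|$. By (6) with $N=2$,

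$$P(|E_j|\le\varepsilon)\le P\big(|\Delta S|\le4\varepsilon/|q|\big)^{1/4}\le C\varepsilon^{\tau/4}.$$

The scores are bounded. Apply (6), split according to whether some $|E_j|\le\varepsilon$, and use Jensen's inequality:

$$\|S-\tilde S\|_{L^1}^{N^2}\le\mathbb E\prod_c|S_c-\tilde S_c|\le C\varepsilon^{\tau/4}+\varepsilon^{-J}\,\mathbb E|g|\le C\varepsilon^{\tau/4}+C\varepsilon^{-J}\|p-\tilde p\|_{L^1}^{1/L}.$$

Choose $\varepsilon$ so that $\varepsilon^{J+\tau/4}=\|p-\tilde p\|_{L^1}^{1/L}$, or let $\varepsilon\to0$ if this norm is zero. The claim follows with $\theta=\tau/\big(N^2L(4J+\tau)\big)$. ∎

## A3 Limitations

The results concern pairs that could have been tested, and make no claim where $p^{\mathcal D}=0$. They rely on the logistic link and on heads without logarithms.

Identification through functional form can be statistically weak, as Hastie and Fithian [11] stress for presence-only data. Theorem 5(b) gives a polynomial modulus for each bounded model class, but we do not compute its constants. One should expect them to deteriorate as the number of states grows, or as all binding probabilities approach zero, where the model approaches that of Theorem 1(a). Theorem 5(a) assumes exact density values on the panel. We report no experiments, and the practical performance of the proposed critic remains to be tested.
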